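\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\clip}{clip}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\begin{document}

\begin{center}
{\large\bf Rigidity of the Multiplier Step\\ in the Balanced Augmented Lagrangian Method}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip
\hrule
\medskip
{\small\noindent{\bf Abstract.}
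For linear inequality constraints, the balanced augmented Lagrangian method of He and Yuan updates its multiplier by solving a linear complementarity problem (LCP). We ask which cheaper updates can take the place of this LCP. For a class that contains the usual truncated stationary solvers, we prove a rigidity theorem: if the method converges for all smooth strongly convex objectives, then the linear steps that the update takes on the faces of the orthant are those of an \emph{exact} LCP solver, for a single symmetric matrix. In particular, suppose that the constraint matrix has full row rank, a nontrivial kernel and two nonorthogonal rows. One projected gradient step per iteration always converges, and so does the exact solve, but every fixed number $q\ge2$ of steps fails on some problem. Every fixed number of projected Gauss--Seidel or symmetric Gauss--Seidel sweeps fails too. For objectives with curvature between $1/\kappa$ and $\kappa$, the number of steps needed is of order $\log\kappa$. Finally, an explicit correction of both variables makes a number of steps independent of the objective sufficient.}
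\medskip
\hrule

\section{Introduction}

In the augmented Lagrangian method (ALM) of \cite{Hes,Pow}, almost all the work goes into the primal subproblem. The balanced ALM of He and Yuan \cite{HY} transfers part of this work to the multiplier. Consider
\begin{equation}\label{P}
\min\{\theta(x)\mid Ax\ge b\},
\end{equation}
where $\theta:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, $A\in\R^{m\times n}$ and $b\in\R^m$. Given $r,\delta>0$, let $H_0=\frac1rAA^T+\delta I$. An iteration of the balanced ALM is
\begin{subequations}\label{BALM}
\begin{align}
x^{k+1}&=\arg\min_x\Bigl\{\theta(x)+\frac r2\Bigl\|x-x^k-\frac1rA^T\lambda^k\Bigr\|^2\Bigr\},\label{BALMx}\\
\lambda^{k+1}&=\arg\min_{\mu\ge0}\Bigl\{(s^k)^T\mu+\frac12\|\mu-\lambda^k\|_{H_0}^2\Bigr\},\qquad s^k=A(2x^{k+1}-x^k)-b.\label{BALMl}
\end{align}
\end{subequations}
It converges whenever \eqref{P} has a saddle point, with no condition linking $r$ to $\|A\|$. The price is that \eqref{BALMl} is a linear complementarity problem (LCP),
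\begin{equation}\label{LCP}
0\le\mu\ \perp\ s^k+H_0(\mu-\lambda^k)\ge0 .
\end{equation}
In \cite{HY} this LCP is left to standard solvers, and the analysis assumes that it is solved exactly.

When $m$ is large, one would like to start an iterative solver at $\lambda^k$ and stop it after a fixed number $q$ of steps. Three facts suggest that this is harmless. First, it is harmless for equality constraints. There, $q$ gradient steps or symmetric Gauss--Seidel sweeps amount to an exact solve with a larger symmetric matrix in place of $H_0$, and the convergence proof is unchanged. This principle is due to Bredies and Sun \cite{BS}; the related theorem of Li, Sun and Toh \cite{LST} allows a nonsmooth term on one block of the variables. Second, a single projected gradient step turns \eqref{BALM} into the convergent method of Chambolle and Pock \cite{CP}. Third, the relative error after $q$ steps decays geometrically, at a rate that does not involve $\theta$.

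Existing results on nonlinear subproblems do not settle the matter. Inexact primal-dual methods are commonly analyzed under vanishing tolerances \cite{RC,GMP}, or under a relative error criterion combined with a correction step \cite{SS,EY,ALN}. The nested method of Chen and Loris \cite{CL} fixes the number of inner steps, but has a different outer iteration. The closest work is that of Liu, Xu and Yin \cite{LXY}. They use a fixed number of proximal gradient or cyclic coordinate steps inside a preconditioned primal-dual method, which covers the truncation just described. Their convergence theory assumes a strongly convex objective and places conditions on the parameters. On the negative side, the example of Chen, He, Ye and Yuan \cite{CHYY} shows that one nonsymmetric sweep over the \emph{primal} subproblem of the classic ALM can cause linear instability.

Rather than test solvers one at a time, we ask which maps $\lambda^{k+1}=\Phi(\lambda^k,s^k)$ can replace \eqref{BALMl}. We assume that $\Phi$ takes descent steps, and that it acts linearly once the set $F$ of positive multipliers is unambiguous, say as $\lambda_F\mapsto\lambda_F-M_F^{-1}s_F$. No relation to $H_0$ is assumed. Our main result, Theorem~\ref{main}, states that convergence for all smooth strongly convex $\theta$ forces all the matrices $M_F$ to be principal submatrices of one symmetric matrix. This is how an exact LCP solver behaves. If the condition is violated by an amount $\sigma$, we construct a nonconvergent instance whose condition number is polynomial in $1/\sigma$.

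The theorem applies even when the iteration is stable on each face separately. The failure then comes from switching between faces. It is classical that switching between two oscillators can add energy \cite{Lib}. The task here is to make a fixed convex objective produce the switching, for an update about which very little is known during the transitions.

Section~\ref{s2} defines the class of updates, and Section~\ref{s3} proves the rigidity theorem. In Section~\ref{s4} we determine when three standard solvers can be truncated, and we derive a restriction on all local updates. Section~\ref{s5} gives a corrected method, and Section~\ref{s6} concludes.

\section{Model and algorithm}\label{s2}

\subsection{Model}

In Sections~\ref{s2}--\ref{s4}, the data $A$, $b$ and $r$ are fixed, and
\begin{equation}\label{rank}
\operatorname{rank}A=m<n .
\end{equation}
For $\kappa\ge1$, let $\cF(\kappa)$ be the class of $\kappa^{-1}$-strongly convex functions on $\R^n$ with $\kappa$-Lipschitz gradient. For $\theta\in\cF(\kappa)$, the Lagrangian $\cL(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$ has a unique saddle point $w^*=(x^*,\lambda^*)$ in $\Omega=\R^n\times\R^m_+$.

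We recall the result of \cite[Theorems 3.3 and 3.4]{HY}. For $w=(x,\lambda)$ put
\begin{equation}\label{Hnorm}
H=\begin{pmatrix}rI&A^T\\A&H_0\end{pmatrix},\qquad
\|w\|_H^2=r\Bigl\|x+\frac1rA^T\lambda\Bigr\|^2+\delta\|\lambda\|^2 .
\end{equation}
If one step of \eqref{BALM} maps $w$ to $\tilde w$, then every saddle point $w^*$ satisfies
\begin{equation}\label{fejer}
\|\tilde w-w^*\|_H^2\le\|w-w^*\|_H^2-\|w-\tilde w\|_H^2 ,
\end{equation}
and the iterates converge to a saddle point if there is one. The only property of $H_0$ used in the proof is that $H$ is symmetric positive definite. Convergence therefore persists when $H_0$ is replaced by any symmetric $M\succeq H_0$.

\subsection{Algorithm}

\algbox{{\bf Algorithm: the balanced ALM with multiplier update $\Phi$}

\smallskip
Let $\Phi:\R^m_+\times\R^m\to\R^m_+$. From $w^k=(x^k,\lambda^k)\in\Omega$, compute $x^{k+1}$ by \eqref{BALMx} and set
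\begin{equation}\label{alg}
\lambda^{k+1}=\Phi(\lambda^k,s^k),\qquad s^k=A(2x^{k+1}-x^k)-b.
\end{equation}}

The map $\Phi$ may depend on $A$ and $r$ in any way, but not on $\theta$. Write $[m]=\{1,\dots,m\}$. The componentwise minimum $\rho=\min\{\lambda,s\}$ is the usual complementarity residual.

\begin{definition}\label{reg}
Let $0<\gamma\le1$. The update $\Phi$ is \emph{$\gamma$-regular} if the following conditions hold.
\begin{itemize}
\item[(A1)] For all $(\lambda,s)$, we have $\|\Phi(\lambda,s)-\lambda\|\le\gamma^{-1}\|\rho\|$ and $s^T(\Phi(\lambda,s)-\lambda)\le-\gamma\|\rho\|^2$.
\item[(A2)] For every nonempty $F\subseteq[m]$, with complement $Z$, there is a matrix $G_F$ with the following property. If
\begin{equation}\label{region}
\|s_F\|+\|\lambda_Z\|\le\gamma\min\{\lambda_i,\ s_j\mid i\in F,\ j\in Z\},
\end{equation}
then $\Phi_Z(\lambda,s)=0$. If in addition $\lambda_Z=0$, then $\Phi_F(\lambda,s)=\lambda_F-G_Fs_F$.
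\end{itemize}
For $Z=\emptyset$, the minimum in \eqref{region} is over the $\lambda_i$ alone. The update is \emph{regular} if it is $\gamma$-regular for some $\gamma$.
\end{definition}

Applying (A1) in the region \eqref{region} gives $\|G_F\|\le\gamma^{-1}$ and $s_F^TG_Fs_F\ge\gamma\|s_F\|^2$. So $M_F=G_F^{-1}$ exists, and
\begin{equation}\label{Mbounds}
\|M_F\|\le\gamma^{-1},\qquad v^TM_Fv\ge\gamma^3\|v\|^2\quad(v\in\R^F).
\end{equation}
We identify $\R^F$ with the vectors in $\R^m$ supported on $F$. Define the \emph{defect} of $\Phi$ by
\begin{equation}\label{defect}
\sigma(\Phi)=\max_{\emptyset\ne F\subseteq[m]}\|M_F-M_{FF}\|,\qquad\text{where } M=\tfrac12\bigl(M_{[m]}+M_{[m]}^T\bigr)
\end{equation}
and $M_{FF}$ is the principal submatrix of $M$. Note that $\sigma(\Phi)\le2/\gamma$.

\begin{remark}
Let $\lambda_F>0$, $\lambda_Z=0$ and $s_Z>0$, and let $s_F$ be small. Then the solution of $0\le\mu\perp s+M(\mu-\lambda)\ge0$ is $\mu_F=\lambda_F-M_{FF}^{-1}s_F$, $\mu_Z=0$. Thus $\sigma(\Phi)=0$ means that, at all such points and on all faces, $\Phi$ solves exactly the LCP with the symmetric positive definite matrix $M$.
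\end{remark}

\section{A necessary condition for convergence}\label{s3}

Fix a $\gamma$-regular update with defect $\sigma>0$. We construct an objective for which the iterates follow a slow planar oscillation, and we use the defect to supply this oscillation with energy. The construction has one small parameter $\varepsilon$. Put
\[
h=\varepsilon^4,\qquad\omega=h^4,\qquad\bar a=6\gamma^{-3}.
\]
In this section, all constants depend only on $A$, $r$ and $\gamma$. This includes the constants in $O(\cdot)$ and the threshold in the phrase ``for small $\varepsilon$''.

\subsection{A family of objectives}

An objective in the family is specified by
\begin{itemize}
\item a nonempty set $F\subseteq[m]$, whose complement $Z$ has indicator vector $\chi$;
\item vectors $v,\bar v\in\R^F$ with $\|v\|=1$, $v^T\bar v=1$ and $\|\bar v\|\le\gamma^{-4}$;
\item numbers $\ell_0,\ell_1,\ell_2$ with $|\ell_0|,|\ell_1|\le1$ and $|\ell_2|\le1/\bar a$.
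\end{itemize}
Let $\lambda^\circ$ equal $\bar a+2$ on $F$ and zero on $Z$. Set $P=I-vv^T$ and
\[
J=P-h^2\ell_2\chi v^T,\qquad K=hJ^TJ+\omega^2I,\qquad
\beta=\omega\bar v-h^3\ell_1\chi,\qquad u^\circ=-h^3\ell_0\chi .
\]
Then $\|K\|=O(h)$ and $\omega\le\|\beta\|=O(h^3)$.

By \eqref{rank} there is a unit vector $z\in\ker A$. We describe $x$ by the coordinates $u=Ax-b$, $\zeta=\sqrt r\,z^Tx$ and $x_\perp$, the projection of $x$ onto $\ker A\cap z^\perp$. Define
\begin{equation}\label{theta}
\theta(x)=\frac12\|u-\beta\zeta-u^\circ\|_{K^{-1}}^2+(\lambda^\circ)^Tu+\frac{\omega^2}2\zeta^2+\frac1{2\omega^2}(|\zeta|-1)_+^2+\frac12\|x_\perp\|^2 .
\end{equation}
For small $\varepsilon$ we have $\omega^2I\preceq K\preceq I$ and $\|\beta\|\le1$. Hence
\begin{equation}\label{kappa}
\theta\in\cF(\kappa)\quad\text{with}\quad\kappa=O(\omega^{-2})=O(\varepsilon^{-32}).
\end{equation}

From now on, a plain letter denotes a quantity at iteration $k$, a superscript $+$ its value at iteration $k+1$, and $\Delta$ the difference of the two. Let $\clip$ be the projection onto $[-1,1]$, let $\xi=\clip\zeta$, and let $R=r(AA^T)^{-1}$. Since $r\|\Delta x\|^2=\|\Delta u\|_R^2+(\Delta\zeta)^2+r\|\Delta x_\perp\|^2$, the component $x_\perp$ decouples and tends to zero. The remaining optimality conditions of \eqref{BALMx} are
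\begin{subequations}\label{opt}
\begin{align}
u^+&=K\eta+\beta\zeta^++u^\circ,&\eta&:=\lambda-\lambda^\circ-R\Delta u,\label{optu}\\
\zeta^++\omega^{-2}(\zeta^+-\xi^+)&=t,&t&:=\zeta+\beta^T\eta-\omega^2\zeta^+ .\label{optz}
\end{align}
\end{subequations}
Equation \eqref{optz} implies
\begin{equation}\label{wall}
\xi^+=\clip t,\qquad|\zeta^+-\xi|\le|t-\xi|,\qquad|\zeta^+-\xi^+|\le\omega^2|t-\xi| .
\end{equation}

\subsection{An invariant neighborhood}

The two slow variables are $\xi$ and $a=v^T(\lambda-\lambda^\circ)$. The face in use will be selected by the sign of
\[
\ell=\ell_0+\ell_1\xi+\ell_2a .
\]
With $\ell_\pm=\max\{\pm\ell,0\}$, define
\begin{gather*}
d=P(\lambda-\lambda^\circ)-h^2\ell_+\chi,\qquad y=P(\lambda-\lambda^\circ)-h^2\ell\chi=d+h^2\ell_-\chi,\qquad U=hy+\omega\xi\bar v,\\
V=\tfrac12\|y\|^2-\tfrac12h^4\ell_-^2\|\chi\|^2=\tfrac12\|d\|^2+h^2\ell_-\chi^T\lambda .
\end{gather*}
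Both $d$ and $y$ are orthogonal to $v$, and both terms in the last expression for $V$ are nonnegative. Let $C_0=6\gamma^{-6}$ and
\[
\cT=\bigl\{w\in\Omega\ \big|\ V\le(m+1)C_0^2h^6,\ \ \|u-U\|\le\varepsilon\omega,\ \ |\zeta-\xi|\le\omega^2\bigr\}.
\]
The first lemma uses only (A1), so it remains valid while the face is changing.

\begin{lemma}\label{tube}
For small $\varepsilon$, if $w\in\cT$ and $|a|\le\bar a$, then $w^+\in\cT$ and
\begin{gather}
\xi^+=\clip\bigl(\xi+\beta^T(\lambda-\lambda^\circ)+O(\omega\|\beta\|)\bigr)=\clip\bigl(\xi+\omega(a+O(h))\bigr),\label{xi}\\
s=U+O(\varepsilon\omega),\qquad\Delta\lambda=O(h^{7/2}).\label{sU}
\end{gather}
There is a constant $C_1\ge\gamma^{-3}$ such that, if the hypotheses hold at iterations $k,\dots,k+N-1$, then
\begin{equation}\label{speed}
|a^{k+N}-a^k|\le C_1(N\omega+h^3).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The primal step.} We have $|\ell|\le3$, $d=O(h^3)$ and $P(\lambda-\lambda^\circ)=O(h^2)$. In particular, $\beta^T(\lambda-\lambda^\circ)=\omega a+O(h^5)$. The vector $J(\lambda-\lambda^\circ)=y+h^2(\ell_0+\ell_1\xi)\chi$ is $O(h^2)$ and orthogonal to $v$, so applying $J^T$ changes it by $O(h^4)$. Therefore
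\[
K(\lambda-\lambda^\circ)+\beta\zeta+u^\circ=U+O(h^5).
\]
Now \eqref{opt} and \eqref{wall} give
\[
u^+=U+O\bigl(h^5+h\|\Delta u\|+h^3|\Delta\zeta|\bigr),\qquad
\Delta\zeta=O\bigl(\omega+h^3\|\Delta u\|+\omega^2|\Delta\zeta|\bigr).
\]
Since $\|u-U\|\le\varepsilon\omega$, it follows that $\Delta u=O(\varepsilon\omega)$, $\Delta\zeta=O(\omega)$ and $u^+=U+O(h^5)$. This proves \eqref{xi} and the estimate for $s=u^++\Delta u$. By \eqref{wall} it also gives $|\zeta^+-\xi^+|=O(\omega^3)$. For small $\varepsilon$ we obtain
\begin{equation}\label{shy}
\|s-hy\|\le2\gamma^{-4}\omega .
\end{equation}

\emph{The residual.} Let $\hat\rho=\min\{\lambda,hy\}$, so that $\|\rho-\hat\rho\|\le2\gamma^{-4}\omega$. For $i\in F$ we have $\lambda_i\ge1$, and hence $\hat\rho_i=hd_i$. For $j\in Z$ and $\ell\ge0$ we have $\lambda_j\ge\max\{0,d_j\}$ and $y_j=d_j$, so again $\hat\rho_j=hd_j$. For $j\in Z$ and $\ell<0$ we have $\lambda_j=d_j\ge0$ and
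\[
\max\{hd_j,\tau_j\}\le\hat\rho_j\le hd_j+\tau_j,\qquad\tau_j:=\min\{d_j,h^3\ell_-\}.
\]
Because $\tau_j^2\le h^3\ell_-d_j\le hV$, we get $\rho=O(h^{7/2})$. Condition (A1) now completes \eqref{sU}. It follows that $\Delta\ell=O(h^{7/2})$ and $\Delta U=O(h^{9/2})$. Thus $u^+-U^+=O(\varepsilon^2\omega)$, which is the second condition for $w^+\in\cT$.

The same formulas yield the implication
\begin{equation}\label{smallres}
\|\hat\rho\|\le C_0\omega\quad\Longrightarrow\quad V\le(m+\tfrac12)C_0^2h^6 .
\end{equation}
Indeed, the hypothesis gives $\|d\|\le C_0h^3$. If $\ell<0$, it also gives $h^3\ell_-d_j=\tau_j\max\{d_j,h^3\ell_-\}\le C_0^2h^7$ for $j\in Z$.

\emph{Descent of $V$.} As a function of the independent variables $(\lambda,h^2\ell)$, $V$ has the Lipschitz gradient $(y,-\chi^Td)$. Hence
\[
h\Delta V\le hy^T\Delta\lambda+O(h\|\Delta\lambda\|^2)+O(h^{19/2}).
\]
By (A1) and \eqref{shy}, $hy^T\Delta\lambda\le-\gamma\|\rho\|^2+2\gamma^{-5}\omega\|\rho\|\le-\frac34\gamma\|\rho\|^2+4\gamma^{-11}\omega^2$. For small $\varepsilon$, therefore,
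\begin{equation}\label{descent}
h\Delta V\le-\tfrac12\gamma\|\rho\|^2+5\gamma^{-11}\omega^2 .
\end{equation}
If $\|\rho\|\ge4\gamma^{-6}\omega$, then $V^+\le V$. Otherwise \eqref{smallres} applies, and $\Delta V\le5\gamma^{-11}h^7$. In both cases $V^+\le(m+1)C_0^2h^6$, so $w^+\in\cT$.

Finally, summing \eqref{descent} over $N$ steps gives $\sum\|\rho\|^2=O(h^7+N\omega^2)$. By (A1) and the Cauchy--Schwarz inequality, $\sum\|\Delta\lambda\|=O(\sqrt{N\omega h^3}+N\omega)$. This proves \eqref{speed}.
\end{proof}

Away from $\ell=0$, the update is linear.

\begin{lemma}\label{faces}
Under the hypotheses of Lemma~\ref{tube}, the following hold for small $\varepsilon$.
\begin{itemize}
\item[(i)] If $\ell\ge\varepsilon$, then $M_{[m]}\Delta\lambda=-s$.
\item[(ii)] If $\ell\le-\varepsilon$, then $\lambda_Z^+=0$. If also $\lambda_Z=0$, then $M_F\Delta\lambda_F=-s_F$.
\end{itemize}
\end{lemma}

\begin{proof}
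In case (i), $s=O(h^4)$ and every component of $\lambda$ is at least $\varepsilon h^2-O(h^3)$. So \eqref{region} holds for the set $[m]$. In case (ii), $s_F=O(h^4)$ and $\|\lambda_Z\|\le V/(\varepsilon h^2)=O(\varepsilon^3h^3)$. On the other hand, $\lambda_i\ge1$ on $F$ and $s_j\ge\varepsilon h^3-O(h^4)$ on $Z$. So \eqref{region} holds for $F$.
\end{proof}

\subsection{Two faces with different metrics}

We say that \eqref{alg} \emph{fails} on $\theta$ if there is a nonempty relatively open set of starting points in $\Omega$ from which $\{w^k\}$ is bounded and $\{x^k\}$ does not converge.

\begin{proposition}\label{caseA}
Suppose that $|v^TM_Fv-v^TMv|\ge\sigma/2$ for some $F$ and some unit vector $v\in\R^F$. If $\varepsilon=c_0\sigma$ with a sufficiently small constant $c_0>0$, then \eqref{alg} fails on an objective of the form \eqref{theta}.
\end{proposition}

\begin{proof}
Let $m_0>m_1$ be the two numbers $v^TM_Fv$ and $v^TMv$. They lie in $[\gamma^3,\gamma^{-1}]$. Take $\bar v=v$ and
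\[
\varphi=\xi-\tfrac12-\alpha a,\qquad\alpha=\min\Bigl\{\frac1{4\bar a},\frac{\sqrt\gamma}{8C_1}\Bigr\}.
\]
Choose $\ell=\varphi$ if $m_1=v^TMv$, and $\ell=-\varphi$ otherwise. Let
\[
\Sigma=\{w\in\cT\mid\xi\le-1+\varepsilon,\ \ \varepsilon\le a\le2\varepsilon\}.
\]
We show that a trajectory starting in $\Sigma$ keeps $|a|\le\bar a$, reaches $\xi>1/4$, and then returns to $\Sigma$. This proves the proposition. Indeed, the trajectory then stays in $\cT$ and is bounded, while $\xi^k$ oscillates forever. Moreover, $\Sigma$ has relative interior points: take $d=0$, $u=U$, $\zeta=-1+\varepsilon/2$ and $a=3\varepsilon/2$.

\emph{A reference orbit.} Consider the planar system
\begin{equation}\label{ode}
\dot\xi=a,\qquad m_i\dot a=-\xi,\qquad i=0\text{ for }\varphi<0,\quad i=1\text{ for }\varphi>0,
\end{equation}
started at $(-1,0)$. Its first arc lies on the ellipse $m_0a^2+\xi^2=1$. It meets the line $\varphi=0$ at a point $(\xi_1,a_1)$ with $\frac12<\xi_1\le\frac34$, and so $a_1\ge\sqrt{7\gamma}/4$. The second arc lies on
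\begin{equation}\label{arc2}
m_1a^2+\xi^2=1-(m_0-m_1)a_1^2 .
\end{equation}
The point $(\frac12,0)$ is on the line and inside this ellipse. The arc therefore returns to the line at a point $(\xi_2,a_2)$ with $a_2<0$. Then $\frac14\le\xi_2<\frac12$ and $|a_2|>a_1$. The third arc lies on
\begin{equation}\label{arc3}
m_0a^2+\xi^2=1+\Bigl(\frac{m_0}{m_1}-1\Bigr)(\xi_1^2-\xi_2^2),
\end{equation}
and we follow it until $a=0$.

We have $\xi_1^2-\xi_2^2\ge\alpha a_1$ and $m_0-m_1\ge\sigma/2$. Hence, for a constant $c_1>0$, the right-hand side of \eqref{arc2} is at most $1-c_1\sigma$, and that of \eqref{arc3} is at least $1+c_1\sigma$. The three arcs take time $O(1)$ and satisfy $|a|\le m_1^{-1/2}\le\bar a/6$. At both crossings, on either side, $|\dot\varphi|\ge|a|-\alpha\gamma^{-3}\ge\sqrt\gamma/2$. Since $\varphi$ is a shifted sinusoid along each arc, the orbit is within $O(\varepsilon)$ of the line only within time $O(\varepsilon)$ of a crossing.

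\emph{The iterates follow the reference orbit.} We assign time $\omega$ to one iteration. The estimates below hold as long as $|a|\le\bar a$. They keep $|a|\le\bar a/6+O(\varepsilon)$, so by induction they hold throughout.

Consider $N$ consecutive iterations with $\varphi\le-\varepsilon$ (then $i=0$), or with $\varphi\ge\varepsilon$ (then $i=1$). By Lemma~\ref{faces}, all these steps are linear except possibly the first, which has length $O(h^{7/2})$. Multiply the linear relations by $v^T$ and add them. Since $v^Ts=\omega\xi+O(\varepsilon\omega)$ and $\lambda-\lambda^\circ=av+O(h^2)$, we get
\begin{equation}\label{aeq}
m_i(a^{k+N}-a^k)=-\omega\sum_{j=k}^{k+N-1}\xi^j+O(\varepsilon N\omega+h^2).
\end{equation}
Suppose that $N\omega=O(1)$ and that no clipping occurs in \eqref{xi}. Then \eqref{xi}, \eqref{aeq} and the discrete Gronwall inequality show that these iterates stay within $O(\varepsilon)$ of the solution of the $i$th linear system in \eqref{ode} that starts at $(\xi^k,a^k)$.

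Next consider $N$ consecutive unclipped steps with $a\ge\sqrt\gamma/2$, whatever the values of $\varphi$. By \eqref{xi}, \eqref{speed} and the choice of $\alpha$,
\begin{equation}\label{cross}
\varphi^{k+N}-\varphi^k\ge\tfrac14\sqrt\gamma\,N\omega-h^3 .
\end{equation}
The same bound holds for $-\varphi$ when $a\le-\sqrt\gamma/2$. These conditions on $a$ hold in fixed neighborhoods of $(\xi_1,a_1)$ and $(\xi_2,a_2)$. So near each of these points the iterates pass through the strip $|\varphi|<\varepsilon$ in time $O(\varepsilon)$, after which they do not re-enter it in that neighborhood. By \eqref{xi} and \eqref{speed}, they move by $O(\varepsilon)$ during the passage.

There is no clipping at the start, because \eqref{aeq} gives $a\ge\varepsilon/2$ until $\xi$ first exceeds $-\frac12$. We can therefore apply the two estimates alternately, to the three arcs and the two crossings. They show that the iterates stay within $O(\varepsilon)$ of the reference orbit until the first clipping.

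\emph{The return.} For small $c_0$, no clipping occurs along the second arc, where $\xi^2\le1-c_1\sigma$. The third arc ends at a point with $\xi\le-\sqrt{1+c_1\sigma}$, so the iterates are clipped at $-1$ before its end. At that moment \eqref{arc3} gives $a<0$ and $m_0a^2\ge c_1\sigma-O(\varepsilon)$, and hence $a<-\varepsilon$.

By \eqref{xi}, $\xi$ remains equal to $-1$ while $a\le-\varepsilon$. Meanwhile $\varphi\le-1$, and \eqref{aeq} makes $a$ grow at mean rate $(1+O(\varepsilon))/m_0$. It passes from $-\varepsilon$ to $\varepsilon$ in time $O(\varepsilon)$, during which $\xi$ changes by $O(\varepsilon^2)$. A single step changes $a$ by $O(h^{7/2})$. Thus the first iterate with $a\ge\varepsilon$ belongs to $\Sigma$.
\end{proof}

\subsection{A face with a nonsymmetric matrix}

If some $M_F$ is not symmetric, no switching is needed.

\begin{proposition}\label{caseB}
Suppose that $\|(M_F-M_F^T)v\|\ge\sigma$ for some $F$ and some unit vector $v\in\R^F$. If $\varepsilon=c_0\sigma$ with a sufficiently small constant $c_0>0$, then \eqref{alg} fails on an objective of the form \eqref{theta}.
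\end{proposition}

\begin{proof}
Take $\ell\equiv-1$, and put
\[
m_0=v^TM_Fv,\qquad\bar v=\frac{(M_F+M_F^T)v}{2m_0},\qquad g=\frac{(M_F-M_F^T)v}{2m_0},\qquad\nu=h^3\|g\|^2 .
\]
By \eqref{Mbounds}, $\bar v$ is admissible, $g\perp v$, and $\gamma\sigma/2\le\|g\|\le\gamma^{-4}$. Define
\[
f=d-h^3\xi g,\qquad p=(\bar v-g)^T(\lambda-\lambda^\circ),
\]
so that $p=a+O(h^3)$ on $\cT$. Start in a sufficiently small neighborhood of the point with $\zeta=0.9$, $a=0$, $f=0$, $u=U$ and $x_\perp=0$. This neighborhood lies in $\cT$. After one step, $\lambda_Z=0$ and $f=O(h^{7/2})$. From then on, as long as $|a|\le\bar a$, Lemma~\ref{faces}(ii) applies at every step.

Since $\bar v+g=M_Fv/m_0$, estimate \eqref{sU} reads $s_F=hf+\omega\xi M_Fv/m_0+O(\varepsilon\omega)$. With $\Delta d=-PG_Fs_F$ and $Pv=0$, this gives
\[
f^+=(I-hPG_F)f+O(\varepsilon\omega).
\]
For $f\in\R^F$ orthogonal to $v$, we have $\|(I-hPG_F)f\|^2\le(1-2\gamma h+h^2\gamma^{-2})\|f\|^2$. Hence $f=O(\varepsilon h^3)$ at all steps.

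Here $v^TK=\omega^2v^T$, $v^T\beta=\omega$ and $v^Tu^\circ=0$. So \eqref{optu} gives the sharper estimate $v^Tu^+=\omega\xi^++O(\omega^2)$, and therefore $v^Ts=\omega\xi+O(\omega^2)$ for $k\ge1$. Also,
\[
\Delta p=-v^Ts/m_0,\qquad\bar v^T(\lambda-\lambda^\circ)=p+g^Td=p+\nu\xi+O(\varepsilon h^3\|g\|).
\]
Both $\omega$ and $\varepsilon h^3\|g\|$ are $O(c_0\nu)$. Using the first form of \eqref{xi}, we arrive at
\begin{equation}\label{negdamp}
\xi^+=\clip\bigl(\xi+\omega(p+\nu\xi+O(c_0\nu))\bigr),\qquad p^+=p-\frac\omega{m_0}\bigl(\xi+O(c_0\nu)\bigr).
\end{equation}

While $p\ge2$, the variable $\xi$ increases by at least $\omega$ per step until it equals $1$. It then stays there, and $p$ decreases. Hence $p\le2+3/m_0$, and likewise $-p\le2+3/m_0$. Thus $|a|\le5\gamma^{-3}+O(h^3)<\bar a$. By induction, \eqref{negdamp} holds for all $k\ge1$ and the trajectory is bounded.

Let $W=\xi^2+m_0p^2+\nu m_0\xi p$. At an unclipped step, \eqref{negdamp} gives
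\[
\Delta W=\omega\nu\bigl(W+O(c_0)\bigr),
\]
which is positive if $W\ge\frac12$ and $c_0$ is small. After a clipped step, $W\ge1-O(h^3)$. Since $W\ge\frac12$ at $k=1$, this inequality holds forever.

Suppose that $\xi^k$ converges. Since $p^k$ is bounded, the second equation in \eqref{negdamp} forces the limit to be $O(\nu)$. The first equation then forces $\limsup|p^k|=O(\nu)$. This contradicts $W\ge\frac12$.
\end{proof}

\subsection{Rigidity}

The two propositions cover every update with positive defect.

\begin{theorem}\label{main}
Assume \eqref{rank}, and let $\Phi$ be $\gamma$-regular with defect $\sigma>0$. Then \eqref{alg} fails on a piecewise quadratic function $\theta\in\cF(C\sigma^{-32})$, where $C$ depends only on $A$, $r$ and $\gamma$.

Consequently, if a regular update yields convergence from every starting point for every strongly convex $\theta$ with Lipschitz gradient, then there is a symmetric positive definite matrix $M$ such that
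\[
G_F=(M_{FF})^{-1}\qquad\text{for every nonempty }F\subseteq[m].
\]
\end{theorem}

\begin{proof}
Let $F$ attain the maximum in \eqref{defect}. Either the symmetric part or the skew-symmetric part of $M_F-M_{FF}$ has norm at least $\sigma/2$. Proposition~\ref{caseA} applies in the first case and Proposition~\ref{caseB} in the second. The bound on $\kappa$ is \eqref{kappa} with $\varepsilon=c_0\sigma$.
\end{proof}

\begin{remark}
We do not claim that zero defect is sufficient: it says nothing about the size of $M$, or about $\Phi$ outside the regions \eqref{region}. The exponent $32$ has not been optimized. Some deterioration of $\kappa$ as $\sigma\to0$ cannot be avoided, as Theorem~\ref{solvers}(iii) will show.
\end{remark}

\section{Truncated solvers for the complementarity subproblem}\label{s4}

\subsection{Algorithm}

We now apply Theorem~\ref{main} to the classical matrix splitting methods for the LCP \cite{CPS}.

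\algbox{{\bf Algorithm: truncated splitting for \eqref{LCP}}

\smallskip
Given $(\lambda,s)$, put $\mu^0=\lambda$. For $j=1,2,\dots$, let $\mu^j$ solve
\begin{equation}\label{split}
0\le\mu^j\ \perp\ s+H_0(\mu^{j-1}-\lambda)+B_j(\mu^j-\mu^{j-1})\ge0 .
\end{equation}
\begin{itemize}
\item[(PG)] Projected gradient: $B_j=LI$ with $L\ge\|H_0\|$, and $\Phi_q=\mu^q$.
\item[(GS)] Projected Gauss--Seidel: $B_j$ is the lower triangle of $H_0$, including the diagonal, and $\Phi_q=\mu^q$.
\item[(SGS)] Projected symmetric Gauss--Seidel: $B_j$ alternates between this triangle and its transpose, and $\Phi_q=\mu^{2q}$.
\end{itemize}}

All these steps are explicit, and in each case $B_j+B_j^T-H_0\succ0$. In this section, constants may depend on $A$, $r$, $\delta$ and $L$, but not on $q$ or $\theta$.

\subsection{Convergence results}

The estimates in the next lemma are standard for splitting methods; see \cite{CPS,LT}. We include the proof because uniformity in $q$ is needed.

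\begin{lemma}\label{splitreg}
Let $\mu^*$ be the exact solution of \eqref{LCP} for the data $(\lambda,s)$. There are $C>0$ and $\varrho\in(0,1)$ such that
\begin{equation}\label{inner}
\|\mu^j-\mu^*\|\le C\varrho^j\|\lambda-\mu^*\|\qquad(j\ge0).
\end{equation}
Moreover, all the updates $\Phi_q$ are $\gamma$-regular with a common $\gamma$, and
\begin{equation}\label{MF}
M_F=(H_0)_{FF}(I-T_F)^{-1},
\end{equation}
where $T_F$ is the composition of the maps $I-((B_j)_{FF})^{-1}(H_0)_{FF}$ over the steps taken.
\end{lemma}

\begin{proof}
Let $B$ have positive definite symmetric part, and let $d$ solve $0\le\lambda+d\perp s+Bd\ge0$. From $\min\{\lambda+d,s+Bd\}=0$ we get $\|\rho\|\le(1+\|B\|)\|d\|$. The pair $(\lambda-\rho,s-\rho)$ is also nonnegative and complementary. Hence $(d+\rho)^T(Bd+\rho)\le0$, which gives $d^TBd\le(1+\|B\|)\|d\|\|\rho\|$. Taking $B=B_1$ and $B=H_0$, we see that $\|\mu^1-\lambda\|$, $\|\mu^*-\lambda\|$ and $\|\rho\|$ are comparable.

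Let $\psi(\mu)=s^T(\mu-\lambda)+\frac12\|\mu-\lambda\|_{H_0}^2$ and $d^j=\mu^j-\mu^{j-1}$. By \eqref{split}, $(H_0-B_j)d^j$ is a subgradient at $\mu^j$ of the restriction of $\psi$ to $\R^m_+$. Hence
\[
\psi(\mu^{j-1})-\psi(\mu^j)\ge\tfrac12(d^j)^T(B_j+B_j^T-H_0)d^j,\qquad
\psi(\mu^j)-\psi(\mu^*)\le\frac{\|(H_0-B_j)d^j\|^2}{2\delta}.
\]
So $\psi(\mu^j)-\psi(\mu^*)$ is $O(\|\rho\|^2)$ for $j=1$ and decreases geometrically. Since it is at least $\frac\delta2\|\mu^j-\mu^*\|^2$, we obtain \eqref{inner}. In particular, $\|\mu^j-\lambda\|=O(\|\rho\|)$ uniformly in $j$. Also, $s^T(\mu^j-\lambda)\le\psi(\mu^j)\le\psi(\mu^1)\le-c\|\rho\|^2$ for $j\ge1$ and a constant $c>0$. This is (A1).

Under \eqref{region} we have $\rho=(s_F,\lambda_Z)$. If $\rho=0$, then $\mu^j=\lambda$ for all $j$. Otherwise, for small $\gamma$, the bound on $\mu^j-\lambda$ shows that $\mu^j_F>0$ and that the right-hand vector in \eqref{split} is positive on $Z$. Thus $\mu_Z^j=0$ for $j\ge1$, and that vector vanishes on $F$. If $\lambda_Z=0$, step $j$ multiplies $(\mu^j-\lambda)_F+((H_0)_{FF})^{-1}s_F$ by $I-((B_j)_{FF})^{-1}(H_0)_{FF}$. This proves (A2) and \eqref{MF}.
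\end{proof}

We can now decide when each solver may be truncated.

\begin{theorem}\label{solvers}
Assume \eqref{rank}, and use \eqref{alg} with one of the updates $\Phi_q$, $q\ge1$. There are constants $C_2,C_3>1$ such that the following hold.
\begin{itemize}
\item[(i)] If $AA^T$ is diagonal, or if the solver is {\rm(PG)} and $q=1$, then the iterates converge for every closed proper convex $\theta$ for which a saddle point exists.
\item[(ii)] In every other case, the method fails on some $\theta\in\cF(C_2^{\,q})$.
\item[(iii)] If $q\ge C_3(1+\log\kappa)$, then the iterates converge linearly for every $\theta\in\cF(\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) One step of (PG) is the exact solve with $LI\succeq H_0$ in place of $H_0$. If $H_0$ is diagonal, one sweep of (GS) is exact. For diagonal $H_0$, (PG) splits into scalar recursions whose unprojected versions are monotone. If such a sequence becomes negative, its projected version stays at zero. So projecting at every step is the same as projecting once at the end. Thus $\Phi_q$ is the exact solve with the diagonal matrix $H_0(I-(I-H_0/L)^q)^{-1}\succeq H_0$. In all these cases the result recalled in Section~\ref{s2} applies.

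(ii) By Theorem~\ref{main} and Lemma~\ref{splitreg}, it suffices to prove $\sigma(\Phi_q)\ge c^{\,q}$ for a constant $c>0$. Choose $i<j$ with $(H_0)_{ij}\ne0$.

For (PG) with $q\ge2$, let $T=I-H_0/L$, whose spectrum lies in $[0,1)$. By \eqref{MF},
\[
M=Lf_q(T),\qquad M_{\{i\}}=Lf_q(T_{ii}),\qquad f_q(t)=\frac{1-t}{1-t^q}.
\]
Direct differentiation gives, for $0<t<1$,
\[
f_q''(t)=\frac{q\,t^{q-2}(1-t)}{(1-t^q)^3}\sum_{l=1}^{q-1}(1-t^l)(1-t^{q-l})\ \ge\ t^{q-2}(1-t)^3 .
\]
The $i$th coordinate vector is not an eigenvector of $T$. Its spectral measure has mean $T_{ii}>0$ and therefore has an atom $t_+\in(T_{ii},1)$, of some mass $\pi_+>0$. Subtract from $f_q$ its tangent at $T_{ii}$ and integrate against this measure. We obtain
\[
\sigma(\Phi_q)\ge M_{ii}-M_{\{i\}}\ge\tfrac12L\pi_+(t_+-T_{ii})^2(1-t_+)^3\,T_{ii}^{\,q-2}.
\]

For the other two solvers take $F=\{i,j\}$. Let $D$ be the diagonal of $(H_0)_{FF}$, and let $\tau$ be the off-diagonal entry of $D^{-1/2}(H_0)_{FF}D^{-1/2}$, so that $0<|\tau|<1$. In these scaled coordinates, one forward sweep and one symmetric sweep have the iteration matrices
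\[
\begin{pmatrix}0&-\tau\\0&\tau^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&-\tau^3\\0&\tau^2\end{pmatrix}.
\]
Each satisfies $T^2=\tau^2T$, so \eqref{MF} yields
\[
D^{-1/2}M_FD^{-1/2}=\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}+\frac{\tau^{2q-1}(1-\tau^2)}{1-\tau^{2q}}E,
\qquad E=\begin{pmatrix}0&-1\\0&0\end{pmatrix}\ \text{ or }\ \begin{pmatrix}0&0\\0&\tau\end{pmatrix},
\]
respectively. For (GS), the defect is at least the norm of the skew-symmetric part of $M_F$. For (SGS), we have $M_{\{j\}}=(H_0)_{jj}$ and $2\sigma(\Phi_q)\ge(M_F)_{jj}-M_{\{j\}}$. Both bounds have the required form.

(iii) Let $\tilde w$ and $w^+$ be the exact and truncated steps from $w$. Put $X=\|\tilde w-w^*\|_H$ and $Y=\|w-\tilde w\|_H$. The optimality conditions of \eqref{BALM} and those of $w^*$ give
\begin{gather*}
\kappa^{-1}\|\tilde x-x^*\|^2\le(\tilde w-w^*)^TH(w-\tilde w)\le XY,\\
A^T(\tilde\lambda-\lambda^*)=\nabla\theta(\tilde x)-\nabla\theta(x^*)+O(Y).
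\end{gather*}
Since $A^T$ is injective, $X^2=O(\kappa^3XY+Y^2)$, and so $X=O(\kappa^3Y)$. By \eqref{inner}, $\|w^+-\tilde w\|_H=O(\varrho^qY)$. Combining these bounds with \eqref{fejer}, we get
\[
\|w^+-w^*\|_H^2\le\|w-w^*\|_H^2-\bigl(1-O(\kappa^3\varrho^q)\bigr)Y^2 .
\]
For $q\ge C_3(1+\log\kappa)$ with $C_3$ large, the coefficient of $Y^2$ is at least $\frac12$. Since $\|w-w^*\|_H\le X+Y=O(\kappa^3Y)$, the convergence is linear.
\end{proof}

Outside case (i), the smallest $q$ that works on all of $\cF(\kappa)$ is thus of exact order $\log\kappa$ as $\kappa\to\infty$. Part (ii) holds however well conditioned $H_0$ is.

\begin{remark}
For a counterexample, the rank assumption can be dropped if $b$ may be chosen. Suppose that $n\ge3$ and that $A$ has two linearly independent, nonorthogonal rows. Apply part (ii) to these two constraints and take one of its bounded nonconvergent trajectories. Give the other constraints zero initial multipliers and sufficiently negative $b_j$. Their multipliers then remain zero in every step \eqref{split}, so the same trajectory occurs for the full matrix $A$.
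\end{remark}

\subsection{Local updates}

One might hope that a better use of sparse matrix-vector products avoids the obstruction. Join two constraints $i\ne j$ by an edge if $(AA^T)_{ij}\ne0$. Call $\Phi$ \emph{$q$-local} if each $\Phi_i$ depends only on the pairs $(\lambda_j,s_j)$ with $j$ at distance at most $q$ from $i$. Every update made of $q$ products with $H_0$ and componentwise operations is $q$-local.

\begin{corollary}\label{local}
Assume \eqref{rank}. Let $\Phi$ be regular and $q$-local, and suppose that \eqref{alg} converges from every starting point for every strongly convex $\theta$ with Lipschitz gradient. Then $M$ is block diagonal after a permutation, and any two indices in one block are at distance at most $q$.
\end{corollary}

\begin{proof}
Let $i\ne j$ lie in the same component of the graph of nonzero entries of $M$, and let $F$ be a shortest path between them in that graph. In the order of the path, $M_{FF}$ is tridiagonal with nonzero entries next to the diagonal. Up to sign, the $(i,j)$ entry of its inverse is the product of the superdiagonal entries divided by $\det M_{FF}$. By Theorem~\ref{main}, $(G_F)_{ij}\ne0$. So $\Phi_i$ depends on $s_j$.
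\end{proof}

For example, take the monotonicity constraints $x_{i+1}-x_i\ge0$ for $i=1,\dots,m$, with $m>q+1$. Some two consecutive constraints lie in different blocks, and therefore $\|M-H_0\|\ge1/r$, however large $q$ is. For the corresponding equality constraints, $q$ gradient steps with $L=4/r+\delta$ give a convergent method whose matrix tends to $H_0$ geometrically in $q$, uniformly in $m$.

\section{A corrected version}\label{s5}

Theorem~\ref{main} concerns methods that change only the multiplier step. We close by showing that the obstruction disappears if $x$ is also corrected. The device is the hybrid proximal extragradient step of Solodov and Svaiter \cite{SS}; see \cite{EY,ALN} for its use in splitting methods. For the balanced ALM it requires no linear solve, because the Schur complement of $rI$ in $H$ is $\delta I$. In this section $A$ is arbitrary, $\theta$ is closed, proper and convex, and a saddle point is assumed to exist.

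\subsection{Algorithm}

\algbox{{\bf Algorithm: the truncated balanced ALM with correction}

\smallskip
From $w^k\in\Omega$, compute $\tilde x^k$ by \eqref{BALMx}. Take $j$ steps of \eqref{split} with $\lambda=\lambda^k$ and $s=A(2\tilde x^k-x^k)-b$. Put $\tilde\lambda^k=\mu^j$ and $e^k=(H_0-B_j)(\mu^j-\mu^{j-1})$, and set
\begin{equation}\label{corr}
\lambda^{k+1}=\Bigl(\tilde\lambda^k-\frac1\delta e^k\Bigr)_+,\qquad x^{k+1}=\tilde x^k+\frac1rA^T(\tilde\lambda^k-\lambda^{k+1}).
\end{equation}}

\subsection{Convergence results}

\begin{theorem}\label{corrected}
There is an integer $j_0$, depending only on $H_0$, $\delta$ and the splitting, such that the following holds for every fixed $j\ge j_0$. With $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$, every $w\in\Omega$ satisfies
\begin{equation}\label{key}
\cL(\tilde x^k,\lambda)-\cL(x,\tilde\lambda^k)\le\tfrac12\|w-w^k\|_H^2-\tfrac12\|w-w^{k+1}\|_H^2-\tfrac38\|w^k-\tilde w^k\|_H^2 .
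\end{equation}
The sequence $\{w^k\}$ converges to a saddle point, and the average $(\bar x,\bar\lambda)$ of $\tilde w^0,\dots,\tilde w^{N-1}$ satisfies $\cL(\bar x,\lambda)-\cL(x,\bar\lambda)\le\|w-w^0\|_H^2/(2N)$.
\end{theorem}

\begin{proof}
By \eqref{inner}, whose proof does not use \eqref{rank}, we have
\[
\|e^k\|=O(\varrho^j)\|\mu^*-\lambda^k\|,\qquad\|\tilde\lambda^k-\lambda^k\|\ge(1-C\varrho^j)\|\mu^*-\lambda^k\|.
\]
Choose $j_0$ so that $\|e^k\|\le\frac\delta2\|\tilde\lambda^k-\lambda^k\|$ for $j\ge j_0$. The last inner step says that
\[
0\le\tilde\lambda^k\ \perp\ s+H_0(\tilde\lambda^k-\lambda^k)-e^k\ge0 .
\]
Together with the optimality condition for $\tilde x^k$, this gives
\begin{equation}\label{VI}
\cL(x,\tilde\lambda^k)-\cL(\tilde x^k,\lambda)\ge(w-\tilde w^k)^TH(w^k-\tilde w^k)+(\lambda-\tilde\lambda^k)^Te^k .
\end{equation}
The first term on the right equals $\frac12\bigl(\|w-\tilde w^k\|_H^2-\|w-w^k\|_H^2+\|w^k-\tilde w^k\|_H^2\bigr)$. The correction \eqref{corr} preserves $x+A^T\lambda/r$. By \eqref{Hnorm} and the nonexpansiveness of the projection,
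\[
\tfrac12\|w-\tilde w^k\|_H^2+(\lambda-\tilde\lambda^k)^Te^k\ge\tfrac12\|w-w^{k+1}\|_H^2-\frac{\|e^k\|^2}{2\delta}.
\]
Since $\|e^k\|^2/(2\delta)\le\frac18\|w^k-\tilde w^k\|_H^2$, inequality \eqref{key} follows.

Taking a saddle point for $w$ shows that $\{w^k\}$ is Fej\'er monotone in the $H$-norm, and that $w^k-\tilde w^k\to0$ and $e^k\to0$. By \eqref{VI} and the lower semicontinuity of $\theta$, every cluster point is a saddle point. Hence the whole sequence converges. Summing \eqref{key} and using convexity gives the bound for the average.
\end{proof}

\section{Conclusions}\label{s6}

Equality and inequality constraints behave differently once the multiplier subproblem of the balanced ALM is solved inexactly. With equalities, a truncated symmetric solver only changes the metric. With inequalities, it produces one metric for each face of the orthant. We have proved that convergence for all smooth strongly convex objectives requires these metrics to be restrictions of a single symmetric one. For three standard solvers, this identifies exactly when a fixed truncation is safe, and it shows that otherwise the number of inner steps must grow logarithmically with the condition number of the objective. An explicit correction of both variables removes this dependence and retains the ergodic bound of the exact method.

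\begin{thebibliography}{99}\small

\bibitem{ALN} M. M. Alves, D. A. Lorenz and E. Naldi, A general framework for inexact splitting algorithms with relative errors and applications to Chambolle--Pock and Davis--Yin methods, preprint, 2024.

\bibitem{BS} K. Bredies and H. Sun, Preconditioned Douglas--Rachford splitting methods for convex-concave saddle-point problems, \emph{SIAM J. Numer. Anal.} 53 (2015), 421--444.

\bibitem{CP} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vis.} 40 (2011), 120--145.

\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, \emph{Math. Program.} 155 (2016), 57--79.

\bibitem{CL} J. Chen and I. Loris, On starting and stopping criteria for nested primal-dual iterations, \emph{Numer. Algorithms} 82 (2019), 605--621.

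\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{EY} J. Eckstein and W. Yao, Relative-error approximate versions of Douglas--Rachford splitting and special cases of the ADMM, \emph{Math. Program.} 170 (2018), 417--444.

\bibitem{GMP} H. Guo, J. J. Maul\'en and J. Peypouquet, Preconditioned primal-dual algorithms for saddle point problems: non-ergodic convergence rates, arXiv:2607.08633, 2026.

\bibitem{HY} B. He and X. Yuan, Balanced augmented Lagrangian method for convex programming, arXiv preprint, August 2021.

\bibitem{Hes} M. R. Hestenes, Multiplier and gradient methods, \emph{J. Optim. Theory Appl.} 4 (1969), 303--320.

\bibitem{LST} X. Li, D. Sun and K.-C. Toh, A block symmetric Gauss--Seidel decomposition theorem for convex composite quadratic programming and its applications, \emph{Math. Program.} 175 (2019), 395--418.

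\bibitem{Lib} D. Liberzon, \emph{Switching in Systems and Control}, Birkh\"auser, 2003.

\bibitem{LXY} Y. Liu, Y. Xu and W. Yin, Acceleration of primal-dual methods by preconditioning and simple subproblem procedures, \emph{J. Sci. Comput.} 86 (2021), article 21.

\bibitem{LT} Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, \emph{SIAM J. Optim.} 2 (1992), 43--54.

\bibitem{Pow} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in \emph{Optimization} (R. Fletcher, ed.), Academic Press, 1969, 283--298.

\bibitem{RC} J. Rasch and A. Chambolle, Inexact first-order primal-dual algorithms, \emph{Comput. Optim. Appl.} 76 (2020), 381--430.

\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

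\end{thebibliography}

\end{document}
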